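\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Cont}{\mathrm{C}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
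\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Higher Eigenvalues in $\mathrm{L}^\infty$ on the Ball: The First Four Min-Max Values, Duality, and Regular Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the first four distinct Krasnoselskii min-max values of the quotient $\|\nabla u\|_{\Leb^\infty}/\|u\|_\infty$ with zero boundary values on the unit ball of $\R^n$, $n\ge2$. They are $1$, $2$, $1+\sqrt2$, and $1+\sqrt{2n/(n-1)}$. The first three have the multiplicities of the spherical harmonics of degree $0$, $1$, and $2$. The fourth has multiplicity three in the disc. For $n\ge3$ its multiplicity is a topological invariant of the manifold of regular simplices, which we show to be four for $n=3,4$ and estimate in general. Lower bounds come from dual measures with vanishing moments. The upper bound for the fourth value comes from a nonlinear family of test functions. We also prove that no other number below the fourth value is a limit of $p$-th roots of $p$-Laplacian eigenvalues of the ball as $p\to\infty$. For $n\ge3$, the dual measures of eigenfunctions that approach the fourth value converge, along subsequences, to equal positive masses on a regular simplex and negative masses on its antipode.
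\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Main Contributions}

Bungert and Korolev \cite{BK} developed a duality theory for the Rayleigh quotient
\[
R^\infty(u)=\frac{J^\infty(u)}{\|u\|_\infty},\qquad u\in\Cont_0(\Omega)\setminus\{0\},
\]
where $J^\infty(u)=\|\nabla u\|_{\Leb^\infty}$ for Lipschitz $u$ and $J^\infty(u)=\infty$ otherwise. They call $\lambda$ an eigenvalue if
\begin{equation}\label{eq:evp}
\lambda\Phi(u)\cap\partial J^\infty(u)\ne\emptyset
\end{equation}
for some $u\neq0$, where $\Phi$ is the duality map of $\Cont_0(\Omega)$. They show that the least eigenvalue is also the minimum of a dual quotient on measures,
\[
R^\infty_*(\mu)=\frac{|\mu|(\Omega)}{\sup\{\int u\dd\mu: J^\infty(u)\le1\}}.
\]

Above the least eigenvalue, \eqref{eq:evp} does not single out any numbers. Let $\Omega=B$ be the unit ball of $\R^n$, with $n\ge2$ throughout. If $0<r\le1$ and $|x_0|=1-r$, then $v(x_0)\le rJ^\infty(v)$ for all $v$. Hence the cone $(r-|x-x_0|)^+$ solves \eqref{eq:evp} with $\lambda=1/r$ and the measure $\delta_{x_0}$, and every $\lambda\ge1$ is an eigenvalue. A discrete sequence is selected by the min-max formula
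\begin{equation}\label{eq:minmax}
\Lambda_k(\Omega)=\inf\Big\{\sup_{u\in Z}R^\infty(u): Z\subset\Cont_0(\Omega)\setminus\{0\}\text{ compact},\ Z=-Z,\ \gamma(Z)\ge k\Big\},
\end{equation}
where $\gamma$ is the Krasnoselskii genus. We write $\Lambda_k=\Lambda_k(B)$. Another way to select eigenvalues is to let $p\to\infty$ in
\begin{equation}\label{eq:p}
-\dive(|\nabla u|^{p-2}\nabla u)=\lambda^p|u|^{p-2}u,\qquad u\in\W^{1,p}_0(B)\setminus\{0\}.
\end{equation}
This suggests two questions.
\begin{enumerate}
\item Can the dual measures of \cite{BK} be used beyond the ground state, to compute higher min-max values of the ball and their multiplicities?
\item Which other points of the continuum $[1,\infty)$, and which dual measures, arise as limits from \eqref{eq:p}?
\end{enumerate}
We treat both questions up to the fourth distinct min-max value. Put
\[
N=\frac{n(n+3)}2,\qquad \lambda_*=1+\sqrt{\frac{2n}{n-1}}.
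\]
The \textbf{main contributions} are these.
\begin{itemize}
\item The sequence $(\Lambda_k)$ begins with the values $1$, $2$, $1+\sqrt2$, $\lambda_*$, and $\lambda_*$ first occurs at $k=N+1$ (Theorem~\ref{thm:main}).
\item For $n\ge3$ we express the multiplicity of $\lambda_*$ through the topology of the manifold of regular simplices. It equals four for $n=3,4$. For $n\ge5$ we estimate it but do not evaluate it (Proposition~\ref{prop:mult}).
\item The only limits below $\lambda_*$ of numbers $\lambda$ in \eqref{eq:p} are $1$, $2$, and $1+\sqrt2$. For $n\ge3$ we identify the limit measures at $\lambda_*$ (Theorem~\ref{thm:p}). It follows that for $n\ge3$ and large $p$ the ball has a variational eigenvalue without any axially symmetric eigenfunction.
\end{itemize}

The remainder of this section reviews earlier work and sets up the tools. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:simplices} studies the multiplicity of $\lambda_*$, and Section~\ref{sec:p} treats the limit $p\to\infty$. Section~\ref{sec:outlook} lists what remains open.

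\subsection{Known Eigenvalues of the Ball}\label{sec:known}

The first min-max value of a domain is its reciprocal inradius \cite{JLM}. Let $r_k$ be the largest common radius of $k$ disjoint balls in the domain. Juutinen and Lindqvist \cite{JL} identified the second value as $1/r_2$ and bounded the $k$-th by $1/r_k$. Champion and De Pascale \cite{CD} proved that the variational eigenvalues of the $p$-Laplacian converge to min-max values of $R^\infty$. Relations with packing radii on graphs and metric measure spaces are studied in \cite{DBPT,Mit}.

For the ball this gives $\Lambda_1=1$ and $\Lambda_2=2$. Audoux, Bobkov, and Parini \cite{ABP} bounded variational eigenvalues of \eqref{eq:p} from above by first eigenvalues of half-balls and wedges. In the limit their bounds give $\Lambda_{n+1}\le2$ and, for the disc, $\Lambda_5\le1+\sqrt2$ and $\Lambda_7\le3$. The radial and the wedge eigenvalues of the disc are compared in \cite{BD}. To our knowledge, the values $\Lambda_k$ with $k>n+1$ have not been determined before.

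\subsection{Min-Max Values and Duality}

A \emph{$\Z_2$-space} is a compact metric space $Z$ with a continuous involution $z\mapsto-z$. We take the metric to be invariant. The genus $\gamma(Z)$ is the least $k$ for which there is an odd map $Z\to\R^k\setminus\{0\}$. Here and below, odd maps are continuous. An odd map $Z\to Z'$ implies $\gamma(Z)\le\gamma(Z')$, and $\gamma(S^{k-1})=k$ by the Borsuk--Ulam theorem.

For $\lambda\geq1$ the set
\[
Z_\lambda=\{u\in\Cont_0(B):\|u\|_\infty=1,\ J^\infty(u)\le\lambda\}
\]
is compact. An odd map $Z_\lambda\to\R^k\setminus\{0\}$ extends to a neighbourhood of $Z_\lambda$, and this neighbourhood contains $Z_{\lambda'}$ for some $\lambda'>\lambda$. Therefore
\begin{equation}\label{eq:count}
\Lambda_k\le\lambda\quad\Longleftrightarrow\quad\gamma(Z_\lambda)\ge k.
\end{equation}

We shall keep track only of the sets on which a function is extremal.

\begin{definition}[Family]
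A \emph{family} over a $\Z_2$-space $Z$ is a compact set $A\subset Z\times\R^n$ whose fibres
\[
A^\pm(z)=\{x:(\pm z,x)\in A\}
\]
are never both empty. We denote by $\calM_A(z)$ the set of measures $\mu^+-\mu^-$, where $\mu^\pm\ge0$ are concentrated on $A^\pm(z)$ and their masses add up to one.
\end{definition}

\begin{example}[Extremal sets]\label{ex:basic}
Over $Z_\lambda$ take $A=\{(u,x):u(x)=1\}$. The description of the duality map in \cite{BK} says that $\calM_A(u)=\Phi(u)$. With $r=1/\lambda$, the Lipschitz bound gives, for all parameters $z$,
\begin{equation}\label{eq:far}
A^\pm(z)\subset\{|x|\le1-r\},\qquad |x-y|\ge2r\quad\text{for }x\in A^+(z),\ y\in A^-(z).
\end{equation}
\end{example}

\begin{lemma}[Upper bounds]\label{lem:upper}
If a family over $Z$ satisfies \eqref{eq:far} with $r>0$, then $\Lambda_k\le1/r$ for all $k\le\gamma(Z)$.
\end{lemma}
\begin{proof}
Let $0<r'<r$. By compactness there is $\delta>0$ such that $|x_1-x_2|\ge2r'$ whenever $(z_1,x_1),(z_2,x_2)\in A$ and $d(z_1,-z_2)\le2\delta$. Define
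\[
v_z(x)=\max_{(z',x')\in A}\Big(r'-|x-x'|-\frac{r'}{\delta}d(z,z')\Big)^+.
\]
These functions belong to $\Cont_0(B)$, are $1$-Lipschitz, and satisfy $v_zv_{-z}=0$. Thus $u_z=v_z-v_{-z}$ is $1$-Lipschitz and $\|u_z\|_\infty=r'$. The map $z\mapsto u_z$ is odd, so its image has genus at least $\gamma(Z)$. Let $r'\to r$.
\end{proof}

Let $V$ be a finite-dimensional space of continuous functions on a compact set containing all fibres of $A$. A \emph{separator} is an odd map $Z\to V$, $z\mapsto q_z$, with $\pm q_z>0$ on $A^\pm(z)$. A separator has no zeros, and convex combinations of separators are separators.

\begin{lemma}[Lower bounds]\label{lem:lower}
Suppose that for every $z$ no measure in $\calM_A(z)$ annihilates $V$. Then $A$ has a separator, and hence $\gamma(Z)\le\dim V$.

If $V$ is Euclidean and all these measures have norm at least $2\eta>0$ as functionals on $V$, then one can achieve $|q_z|\le1$ and $\pm q_z\ge\eta$ on $A^\pm(z)$.
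\end{lemma}
\begin{proof}
Fix a Euclidean structure and identify $V^*$ with $V$. The image of $\calM_A(z)$ in $V$ is compact and convex and does not contain $0$. Let $q$ be its point of least norm, divided by that norm $\eta_z$. Testing with Dirac measures gives $\pm q\ge\eta_z$ on $A^\pm(z)$. Since $A$ is compact, $\pm q>\eta_z/2$ on $A^\pm(z')$ for $z'$ near $z$. Glue these choices by a partition of unity and replace the result $q_z$ by $(q_z-q_{-z})/2$.
\end{proof}

\begin{remark}[A dual max-min principle]
If $u\in Z_\lambda$ and $\mu\in\Phi(u)$, then $R_*^\infty(\mu)\le\lambda$. So Lemma~\ref{lem:lower} and Example~\ref{ex:basic} give
\[
\Lambda_{k+1}\ge\inf\{R^\infty_*(\mu):\mu\ne0\text{ annihilates }V\}
\]
for every $k$-dimensional $V\subset\Cont(\overline B)$. For $k=0$ the right-hand side is the dual problem of \cite{BK}. Arguments of this kind are classical in the theory of $n$-widths \cite{Pin}. For duality of higher eigenvalues in finite dimensions, see \cite{TZ}.
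\end{remark}

\subsection{Polynomials, Measures, and Simplices}

Let $\Sph=\partial B$, and let $P_d$ be the space of restrictions to $\Sph$ of polynomials of degree at most $d$. Its dimension $N_d$ satisfies $N_1=n+1$ and $N_2=N$. For $n=2,3,4$ we have $N_3=7,16,30$.

Each $q\in P_2$ is uniquely of the form $q(x)=a\cdot x+x\cdot Qx$ with $Q$ symmetric. We identify $P_2$ with
\[
E=\R^n\times\mathrm{Sym}(n),\qquad |(a,Q)|^2=|a|^2+\operatorname{tr}Q^2.
\]
The operator norm of a matrix is written $\|\cdot\|$. For a measure $\mu$ on $\Sph$ put
\[
F(\mu)=\Big(\int x\dd\mu,\int xx^T\dd\mu\Big)\in E,\qquad\text{so that}\quad\int q\dd\mu=\langle q,F(\mu)\rangle.
\]

A family $A\subset Z\times\Sph$ is called \emph{spherical of level $c$} if $x\cdot y\le c$ for all $z\in Z$, $x\in A^+(z)$, and $y\in A^-(z)$. The bound need not be attained.

Let $X_n$ be the set of vertex sets $\Delta$ of regular $n$-simplices inscribed in $\Sph$. Distinct vertices have scalar product $-1/n$. The set $X_n$ is the quotient of $O(n)$ by the symmetric group on $n+1$ letters. It is a compact manifold of dimension $\binom n2$ with the free involution $\Delta\mapsto-\Delta$. We realize its join with a sphere as
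\begin{equation}\label{eq:join}
X_n*S^{N-1}=\big(X_n\times\{q\in E:|q|\le1\}\big)/\!\sim,
\end{equation}
where $(\Delta,q)\sim(\Delta',q)$ if $|q|=1$. The involution is $(\Delta,q)\mapsto(-\Delta,-q)$.

\section{The First Four Min-Max Values}\label{sec:main}

\subsection{Main Result}

The following theorem is proved at the end of Section~\ref{sec:fourth}.

\begin{theorem}[Min-max values of the ball]\label{thm:main}
For the unit ball of $\R^n$, $n\ge2$,
\begin{gather*}
\Lambda_1=1,\qquad\Lambda_2=\dots=\Lambda_{n+1}=2,\qquad\Lambda_{n+2}=\dots=\Lambda_N=1+\sqrt2,\\
\Lambda_{N+1}=\dots=\Lambda_{N+m_n}=1+\sqrt{\frac{2n}{n-1}}<\Lambda_{N+m_n+1}.
\end{gather*}
Here $m_2=3$, and $m_n=\gamma(X_n*S^{N-1})-N\geq1$ for $n\ge3$.
\end{theorem}

The first three multiplicities are the dimensions of the spaces of spherical harmonics of degree $0$, $1$, and $2$. The pattern stops there. For $n\ge3$ we shall see that $m_n\le\binom n2+1$, which is less than the dimension $\binom{n+2}3-n$ of the harmonics of degree three.

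\begin{example}[Low dimensions]
Together with Proposition~\ref{prop:mult}, the theorem gives the following ranges of $k$.
\[
\begin{array}{c|cccc|c}
n&\Lambda_k=1&\Lambda_k=2&\Lambda_k=1+\sqrt2&\Lambda_k=\lambda_*&\lambda_*\\\hline
2&1&2,3&4,5&6,7,8&3\\
3&1&2,\dots,4&5,\dots,9&10,\dots,13&1+\sqrt3\\
4&1&2,\dots,5&6,\dots,14&15,\dots,18&1+\sqrt{8/3}
\end{array}
\]
\end{example}

\begin{corollary}[Sharp universal bounds]
Every bounded domain $\Omega\subset\R^n$, $n\geq2$, satisfies
\[
\Lambda_N(\Omega)\le(1+\sqrt2)\,\Lambda_1(\Omega),\qquad\Lambda_{N+m_n}(\Omega)\le\lambda_*\Lambda_1(\Omega),
\]
with equality for balls.
\end{corollary}
\begin{proof}
The domain contains a ball of radius $1/\Lambda_1(\Omega)$. Extend test functions on this ball by zero.
\end{proof}

\begin{remark}[Relation to previous results]
The values with $k\le n+1$ follow from the work described in Section~\ref{sec:known}. By Rankin's theorem \cite{Ran}, the packing bound $1/r_k$ equals $1+\sqrt2$ for $n+2\le k\le2n$ and is larger for $k>2n$. Theorem~\ref{thm:main} shows that the bound is exact in this range, and that $\Lambda_k$ keeps the value $1+\sqrt2$ up to $k=n(n+3)/2$.

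Several ideas in the proof come from other subjects. Families are a continuous version of the complexes used in Lov\'asz's topological bound on chromatic numbers, see \cite{Mat}. Lemma~\ref{lem:moments} applies the linear programming method \cite{DGS}, with the polynomials used for covering radii of designs \cite{FL}. A join of a sphere with $X_n$ also occurs, for a different filtration and with a smaller sphere, in the work of Adamaszek, Adams, and Frick on Vietoris--Rips thickenings of spheres \cite{AAF}.
\end{remark}

\subsection{Measures with Vanishing Moments}

Below the value $3$ the problem reduces to one on the sphere. For $-1\le c<1$ put
\[
\ell(c)=1+\sqrt{\frac2{1-c}}.
\]
Then $\ell(-1)=2$, $\ell(0)=1+\sqrt2$, $\ell(1/n)=\lambda_*$, and $\ell(1/2)=3$.

\begin{lemma}[Reduction to the sphere]\label{lem:sphere}
If $Z$ carries a spherical family of level $c\in[-1,1)$, then $\Lambda_k\le\ell(c)$ for $k\le\gamma(Z)$. Conversely, if $c\in[-1,1/2)$, then $Z_{\ell(c)}$ carries a spherical family of level $c$.
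\end{lemma}
\begin{proof}
Let $r=1/\ell(c)$ and $\rho=1-r$. For $x,y\in\Sph$, the inequalities $x\cdot y\le c$ and $\rho|x-y|\ge2r$ are equivalent. The first claim follows from Lemma~\ref{lem:upper} after scaling the family by $\rho$.

For the second, let $A$ be the set of $(u,x)\in Z_{\ell(c)}\times\Sph$ with $u(sx)=1$ for some $s\in[0,1]$. If $x\in A^+(u)$ and $y\in A^-(u)$, then $|sx-ty|\ge2r$ for some $s,t\in[0,\rho]$. By convexity in $(s,t)$, the left-hand side is at most $\max(\rho,\rho|x-y|)$. Since $c<1/2$ means $\rho<2r$, we get $\rho|x-y|\ge2r$.
\end{proof}

\begin{lemma}[Vanishing moments]\label{lem:moments}
Let $\mu^\pm\ge0$ be measures on $\Sph$ whose masses add up to one, with $x\cdot y\le c$ on $\supp\mu^+\times\supp\mu^-$. Let $\mu=\mu^+-\mu^-$.
\begin{enumerate}
\item If $\mu$ annihilates $P_1$, then $c\ge0$.
\item If $\mu$ annihilates $P_2$, then $c\ge1/n$. If $c=1/n$, then there is $\Delta\in X_n$ with
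\[
\mu^\pm=\frac1{2(n+1)}\sum_{v\in\Delta}\delta_{\pm v}.
\]
\item If $\mu$ annihilates $P_3$, then $c\ge1/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mu$ annihilates $P_d$, then $\nu^\pm=2\mu^\pm$ are probability measures with the same moment tensors up to order $d$. Denote those of order $1,2,3$ by $b,S,T$. Write $t=x\cdot y$, and let $\mathbb E$ denote integration against $\nu^+\otimes\nu^-$. Up to order $d$ we have
\[
\mathbb E\,t=|b|^2,\qquad\mathbb E\,t^2=\operatorname{tr}S^2\ge\frac1n,\qquad\mathbb E\,t^3=|T|^2\ge\frac{|b|^2}n.
\]
The inequalities follow by Cauchy--Schwarz from $\operatorname{tr}S=1$ and $b_k=\sum_iT_{iik}$. The first identity proves (1).

For (2), suppose $c\le1/n$. Then $(1+t)(t-1/n)\le0$ on the product of the supports, while
\[
\mathbb E\,(1+t)\Big(t-\frac1n\Big)=\operatorname{tr}S^2-\frac1n+\Big(1-\frac1n\Big)|b|^2\ge0.
\]
Hence $b=0$, and $t\in\{-1,1/n\}$ on the product of the supports. For $x\in\supp\nu^+$, the equation $\int x\cdot y\dd\nu^-(y)=0$ now gives $\nu^-(\{-x\})=1/(n+1)$. The same holds with the signs exchanged. So $\nu^\pm$ are uniform on sets $\pm\Delta$ of $n+1$ points. Distinct $v,w\in\Delta$ satisfy $v\cdot(-w)=1/n$. Thus $\Delta\in X_n$ and $c=1/n$.

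For (3), put $s=1/\sqrt n$. Then
\[
\mathbb E\,(t+s)^2(t-s)=\mathbb E\Big(t^3-\frac tn\Big)+s\,\mathbb E\Big(t^2-\frac1n\Big)\ge0.
\]
If $c<s$, this forces $t=-s$ almost everywhere, which contradicts $\mathbb E\,t\ge0$.
\end{proof}

\begin{proposition}[Bounds from polynomials]\label{prop:poly}
The values $\Lambda_1,\dots,\Lambda_N$ are as stated in Theorem~\ref{thm:main}, and $\Lambda_{N+1}\ge\lambda_*$. Moreover, $\Lambda_{N_3+1}=3$ for $n\le4$, and $\Lambda_{N_3+2}>3$ for $n\le3$.
\end{proposition}
\begin{proof}
\emph{Upper bounds.} Let $q\in P_d$ with $\|q\|_\infty=1$. On a great circle $q$ is a trigonometric polynomial of degree at most $d$, so it satisfies the Bernstein--Szeg\H{o} inequality $(q')^2+d^2q^2\le d^2$, see \cite[Section 5.1]{BE}. Points with $q=1$ and $q=-1$ therefore enclose an angle of at least $\pi/d$. Thus $\{(q,x):q(x)=1\}$ is a spherical family of level $\cos(\pi/d)$ over the unit sphere of $P_d$. Lemma~\ref{lem:sphere} gives $\Lambda_{n+1}\le2$ and $\Lambda_N\le1+\sqrt2$.

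Over the sphere $\{(q,t)\in P_3\times\R:\max(\|q\|_\infty,|t|)=1\}$, let $A^+(q,t)$ consist of the points $\frac23x$ with $q(x)=1$, together with the origin if $t=1$. This family satisfies \eqref{eq:far} with $r=1/3$, so $\Lambda_{N_3+1}\le3$.

\emph{Lower bounds.} We know that $\Lambda_1=1$. For $\lambda<2$, condition \eqref{eq:far} forces one of the two fibres to be empty. Lemma~\ref{lem:lower}, applied to the constants, gives $\Lambda_2\ge2$. Next, Lemmas~\ref{lem:sphere}, \ref{lem:moments}, and~\ref{lem:lower} give
\[
\gamma(Z_{\ell(c)})\le\begin{cases}n+1,&c<0,\\N,&c<1/n,\\N_3,&c<\min(1/2,1/\sqrt n).\end{cases}
\]
By \eqref{eq:count}, $\Lambda_{n+2}\ge1+\sqrt2$ and $\Lambda_{N+1}\ge\lambda_*$, and $\Lambda_{N_3+1}\ge3$ if $n\le4$.

Finally let $n\le3$. Let $V$ be spanned by the constants and the functions $|x|q(x/|x|)$ with $q\in P_3$. Suppose that $u\in Z_3$ and that $\mu\in\Phi(u)$ annihilates $V$. Two non-zero vectors of length at most $2/3$ and distance at least $2/3$ enclose an angle of at least $\pi/3$. Since $1/2<1/\sqrt n$, Lemma~\ref{lem:moments}(3) shows that the radial projections of $|x|\mu^\pm$ to $\Sph$ vanish. Hence $\mu=\pm\delta_0$, which does not annihilate the constants. Lemma~\ref{lem:lower} gives $\gamma(Z_3)\le N_3+1$.
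\end{proof}

\subsection{Construction at the Fourth Value}\label{sec:fourth}

Cubic polynomials only give level $1/2$, and we need level $1/n$. We first show that every family of level $1/n$ with a quadratic separator can be deformed to a standard one. We then use regular simplices to fill in the standard family.

In this subsection all separators take values in $E=P_2$. Two spherical families over $Z$ are \emph{homotopic} if they are the ends of a spherical family of level $1/n$ over $Z\times[0,1]$. This is an equivalence relation on families of level $1/n$. If $A\subset A'$ are two such families, they are homotopic: use $A$ at times $t<1$ and $A'$ at time $1$. For an odd map $g$ and a family $M$ over its target we write
\[
g^*M=\{(z,x):(g(z),x)\in M\}.
\]
Homotopies of odd maps are understood to run through odd maps.

\begin{proposition}[Deformation to a standard family]\label{prop:deform}
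There is a spherical family $M$ of level $0$ over the unit sphere of $E$ with the following property. Every spherical family $A$ of level $1/n$ with a separator $q$ is homotopic to $(q/|q|)^*M$.
\end{proposition}
\begin{proof}
\emph{Step 1: Constants.} Let $c<1/n$. The pairs $(\mu^+,\mu^-)$ admitted in Lemma~\ref{lem:moments} form a weak$^*$ compact set, on which $F(\mu)\ne0$. Hence there is $\eta(c)\in(0,1]$ such that
\begin{equation}\label{eq:margin}
|F(\mu)|\ge2\eta(c)
\end{equation}
on this set. We fix the following constants, which depend only on $n$:
\[
\eta_0=\eta\Big(\frac1{2n}\Big),\quad\tau=\frac{\eta_0}{2\sqrt{n+1}},\quad C_0=\frac{2n}{\tau^2},\quad\kappa=\frac1{3C_0},\quad\theta=\kappa\tau,\quad\eps=\frac{\theta^2}{4n}.
\]
Every $(b,S)$ in the shell $\Sigma=\{e\in E:\eta_0\le|e|\le2\}$ satisfies
\begin{equation}\label{eq:alternative}
|b|\ge2\tau\quad\text{or}\quad\|S\|\ge2\tau.
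\end{equation}
For a family $K$ in $\R^n$ let
\[
[K]=\{(z,v/|v|):(z,v)\in K,\ |v|\ge\theta\}.
\]
This is a spherical family of level $1/n$ provided that, for every $z$,
\begin{equation}\label{eq:admissible}
\begin{gathered}
K^+(z)\cup K^-(z)\text{ contains a vector of length at least }\theta,\\
v\cdot w\le4\eps\quad\text{for }v\in K^+(z),\ w\in K^-(z).
\end{gathered}
\end{equation}

\emph{Step 2: The standard family.} Let $\phi(s)=\min(1,(\frac12+\frac s{2\tau})^+)$, so that $\phi(s)+\phi(-s)=1$. For $(b,S)\in\Sigma$ define, by functional calculus,
\[
b'_\pm=\pm\phi(\pm S)b,\qquad S'_\pm=(\pm S-\tau I)^+.
\]
Then
\begin{equation}\label{eq:model}
b'_+-b'_-=b,\qquad b'_+\cdot b'_-\le0,\qquad S'_+S'_-=0,\qquad S'_\pm b'_\mp=0.
\end{equation}
The possibly degenerate ellipsoids $L^\pm(b,S)=b'_\pm+\kappa S'_\pm\overline B$ are exchanged when $(b,S)$ changes sign. By \eqref{eq:model}, all scalar products between them are non-positive. By \eqref{eq:alternative}, one of them contains a vector of length at least $\theta$. So $M=[L]$ is a spherical family of level $0$ over $\Sigma$, and we restrict it to the unit sphere when needed.

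\emph{Step 3: Lowering the level.} Suppose that $A$ has level $c\in[\eps/2,1/n]$ and a separator $q_z=(a_z,Q_z)$ with $|q_z|\le1$ and $\pm q_z\ge\eta$ on $A^\pm(z)$, where $0<\eta\le1$. Put
\[
Y_z(x)=\frac{Q_zx}c+\frac{a_z}{1+c}.
\]
Move $x\in A^+(z)$ and $y\in A^-(z)$ to
\[
x_t=\frac{x+tY_z(x)}{|x+tY_z(x)|},\qquad y_t=\frac{y-tY_z(y)}{|y-tY_z(y)|}.
\]
This respects the involution because $q$ is odd. With $s=x\cdot y\le c$, the symmetry of $Q_z$ gives
\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}x_t\cdot y_t=-\frac sc\,(x\cdot Q_zx-y\cdot Q_zy)-\frac{1+s}{1+c}\,a_z\cdot(x-y).
\]
For $s=c$ this is $q_z(y)-q_z(x)\le-2\eta$. Hence there is $C\geq1$, depending only on $n$, such that for $0\le t\le1/C$ the points $x_t,y_t$ are well defined and
\[
x_t\cdot y_t\le s+Ct(c-s)-2\eta t+Ct^2,\qquad q_z(x_t)\ge\eta-Ct.
\]
For $0\le t\le\eta/(2C)$ the moved family therefore has level $c-\eta t$, and $q$ remains a separator.

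Apply this first to the given family, with $c=1/n$ and a positive multiple of the given separator. A suitable $\eta$ exists by compactness. We reach a level $c_1<1/n$. From then on, \eqref{eq:margin} and Lemma~\ref{lem:lower} provide before each move a new separator with the fixed margin $\eta(c_1)$. It is homotopic in $E\setminus\{0\}$ to the previous one, by linear interpolation. Finitely many moves lead to level $\eps/2$.

\emph{Step 4: Choosing measures.} For small $\delta>0$, the closed $\delta$-neighbourhood of $A$ in $Z\times\Sph$ has level $\eps$ and the same separator. Let $\mu^\pm_z$ be the measures on $\Sph$ with densities $(\delta-\dist((\pm z,x),A))^+$, divided by the sum of their masses. Replace $A$ by its neighbourhood. Then $\mu_z=\mu_z^+-\mu_z^-$ belongs to $\calM_A(z)$, and
\[
g(z)=F(\mu_z)
\]
is an odd map into $\Sigma$. Since $\langle q_z,g(z)\rangle=\int q_z\dd\mu_z>0$, the map $g$ is homotopic in $E\setminus\{0\}$ to the current separator, and hence to the original one. The shell $\Sigma$ is a radial retract of $E\setminus\{0\}$. It therefore remains to show that $A$ is homotopic to $g^*M$.

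\emph{Step 5: Moment estimates.} We suppress $z$ and write $F(\mu^\pm)=(b_\pm,S_\pm)$ and $g=(b,S)$. Thus $b=b_+-b_-$ and $S=S_+-S_-$. Let
\[
\alpha=\iint|x\cdot y|\dd\mu^+(x)\dd\mu^-(y).
\]
As $x\cdot y+|x\cdot y|\le2\eps$ on the supports,
\begin{equation}\label{eq:alpha}
b_+\cdot b_-\le2\eps-\alpha,\qquad\|S_+S_-\|\le\alpha,\qquad|S_\pm b_\mp|\le\alpha.
\end{equation}
Let $e$ be a unit eigenvector of $S$ with eigenvalue $s\ge\tau$. Then $(sI+S_-)S_-e=S_-S_+e$. Since $S_-$ is positive semidefinite, $|S_-e|\le\alpha/\tau$. Next, $s\,e\cdot b_-=e\cdot S_+b_--S_-e\cdot b_-$, so $|e\cdot b_-|\le2\alpha/\tau^2$. The matrix $S'_+$ is a sum of at most $n$ such terms $(s-\tau)ee^T$, with $s\le1$. The same reasoning applies to $S'_-$, and we obtain
\begin{equation}\label{eq:alpha2}
\|S'_\pm S_\mp\|\le C_0\alpha,\qquad|S'_\pm b_\mp|\le C_0\alpha.
\end{equation}

\emph{Step 6: Deforming ellipsoids.} For $t\in[0,1]$ put $S_\pm(t)=(1-t)S_\pm+tS'_\pm$ and $b_\pm(t)=(1-t)b_\pm+tb'_\pm$. Consider the two consecutive paths
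\[
K_t^\pm=b_\pm+\kappa S_\pm(t)\overline B,\qquad K_{1+t}^\pm=b_\pm(t)+\kappa S'_\pm\overline B.
\]
They end at $K_2=g^*L$. We check \eqref{eq:admissible} along them.

The centres always differ by $b$. If $|b|\ge2\tau$, one of them has length at least $\tau\geq\theta$. Otherwise, by \eqref{eq:alternative} and symmetry, we may assume that $S$ has a unit eigenvector $e$ with eigenvalue at least $2\tau$. Then $e\cdot S_+(t)e\ge\tau$ for all $t$, so the positive ellipsoid contains a vector of length at least $\kappa\tau=\theta$.

On the first path, \eqref{eq:model}--\eqref{eq:alpha2} bound the scalar products by
\[
2\eps-\alpha+(2\kappa+\kappa^2)C_0\alpha\le2\eps.
\]
On the second path,
\[
b_+(t)\cdot b_-(t)=\tfrac14\big(|b_+(t)+b_-(t)|^2-|b|^2\big)
\]
is convex in $t$, hence at most $(1-t)(2\eps-\alpha)$. Also $|S'_\pm b_\mp(t)|\le(1-t)C_0\alpha$ and $S'_+S'_-=0$. The scalar products are again at most $2\eps$. Thus $[K_0]$ is homotopic to $g^*M$.

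Finally, each vector in $K_0^\pm$ has the form $\int x\,(1+\kappa\,\xi\cdot x)\dd\mu^\pm(x)$ with $|\xi|\le1$. It is a non-negative combination of points of $A^\pm$ with total weight at most $2$. So $A\cup K_0$ satisfies \eqref{eq:admissible}. The family $[A\cup K_0]$ contains both $A$ and $[K_0]$, which are therefore homotopic.
\end{proof}

\begin{proposition}[Filling by simplices]\label{prop:fill}
The join $X_n*S^{N-1}$ carries a spherical family of level $1/n$.
\end{proposition}
\begin{proof}
For $\Delta\in X_n$, the polynomials in $E$ which vanish on $\Delta\cup-\Delta$ form the space
\[
\calH_\Delta=\{(0,H):v\cdot Hv=0\text{ for all }v\in\Delta\}.
\]
Decompose $q\in E$ orthogonally as $q=q^\perp+(0,H)$ with $(0,H)\in\calH_\Delta$. Put
\[
h(\Delta,q)=\max_{v\in\Delta}\max\big(q(v),-q(-v)\big).
\]
The $2n+2$ numbers in this maximum depend only on $q^\perp$. They add up to zero because $\sum_{v\in\Delta}v=0$, and they all vanish only if $q^\perp=0$. By homogeneity, compactness, and rotation invariance, there is $c_0>0$ with
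\begin{equation}\label{eq:height}
h(\Delta,q)\ge c_0|q^\perp|.
\end{equation}
For $|q|\le\delta$, where $\delta\in(0,1)$ is chosen below, define
\[
A^+(\Delta,q)=\Big\{\frac{e^Hv}{|e^Hv|}:v\in\Delta,\ q(v)=h(\Delta,q)\Big\}.
\]
The involution fixes $h$ and changes the sign of $H$. So $A^-(\Delta,q)$ consists of the points $e^{-H}w/|e^{-H}w|$ with $w\in-\Delta$ and $q(w)=-h(\Delta,q)$. The graph is compact and the two fibres are never both empty.

For $v\in\Delta\cup-\Delta$ we have $|e^{\pm H}v|^2=v\cdot e^{\pm2H}v\ge1\pm2v\cdot Hv=1$. Hence, for $v\in\Delta$ and $w\in-\Delta$,
\[
\frac{e^Hv}{|e^Hv|}\cdot\frac{e^{-H}w}{|e^{-H}w|}=\frac{v\cdot w}{|e^Hv|\,|e^{-H}w|}\le\frac1n.
\]
Thus $A$ has level $1/n$.

We claim that $A$ has a separator over $Z=X_n\times\{|q|=\delta\}$. Let $x=e^Hv/|e^Hv|$ be a point of $A^+(\Delta,q)$. Choose $\delta$ so small that always $|x-v|\le c_0/6$. The Lipschitz constant of $q^\perp$ on $\Sph$ is at most $3|q^\perp|$, so \eqref{eq:height} gives $q^\perp(x)\ge c_0|q^\perp|/2$. Since $se^{2s}\ge s$, with equality only for $s=0$, we also have
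\[
x\cdot Hx=\frac{v\cdot He^{2H}v}{|e^Hv|^2}\ge0,
\]
with equality only if $Hv=0$. By symmetry,
\begin{equation}\label{eq:weak}
\pm q\ge0\quad\text{on }A^\pm(\Delta,q).
\end{equation}
Suppose that some $\mu\in\calM_A(\Delta,q)$ annihilates $P_2$. By Lemma~\ref{lem:moments}(2), $\mu^+$ has $n+1$ atoms. So every $v\in\Delta$ contributes a point to $A^+(\Delta,q)$, and each of these points is an atom. By \eqref{eq:weak} and $\int q\dd\mu=0$, the polynomial $q$ vanishes at all of them. This forces $q^\perp=0$ and $Hv=0$ for all $v\in\Delta$. Hence $q=0$, a contradiction. Lemma~\ref{lem:lower} now provides a separator $\tilde q$ over $Z$.

By \eqref{eq:weak}, the map $(\Delta,q)\mapsto(1-t)q+t\tilde q_{(\Delta,q)}$ is a separator for $0<t\le1$. It has no zero for $t=0$ either. So $\tilde q$ is homotopic in $E\setminus\{0\}$ to the projection $(\Delta,q)\mapsto q$. By Proposition~\ref{prop:deform}, the restriction of $A$ to $Z$ is homotopic to the family with fibres $M^\pm(q/|q|)$.

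Use this homotopy to extend $A$ over $\delta\le|q|\le1$. At $|q|=1$ the fibres no longer depend on $\Delta$, so the family descends to the quotient \eqref{eq:join}.
\end{proof}

The next proposition shows that no family of level $1/n$ has a base of larger genus.

\begin{proposition}[Maximality of the join]\label{prop:max}
If $Z$ carries a spherical family of level $1/n$, then there is an odd map $Z\to X_n*S^{N-1}$.
\end{proposition}
\begin{proof}
Let $Z^0$ be the set of $z$ for which some measure in $\calM_A(z)$ annihilates $P_2$. It is closed and symmetric. For $z\in Z^0$, Lemma~\ref{lem:moments}(2) gives $\Delta(z)\in X_n$ with $\pm\Delta(z)\subset A^\pm(z)$. Any $x\in A^+(z)$ satisfies $x\cdot v\ge-1/n$ for all $v\in\Delta(z)$. These inequalities describe the convex hull of $\Delta(z)$, whose only unit vectors are its vertices. Hence $A^\pm(z)=\pm\Delta(z)$. Since $A$ and $X_n$ are compact, $\Delta:Z^0\to X_n$ is continuous, and it is odd.

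This map extends to an odd map on a symmetric open neighbourhood $U$ of $Z^0$. To see this, take a smooth embedding $\iota$ of $X_n$ in a Euclidean space. The embedding $\Delta\mapsto(\iota(\Delta),\iota(-\Delta))$ turns the involution into the exchange of the two factors. Extend by Tietze's theorem, symmetrize, and apply the nearest point projection to the embedded manifold.

Choose an even continuous $\chi:Z\to[0,1]$ which vanishes near $Z^0$ and equals $1$ outside a compact subset of $U$. Lemma~\ref{lem:lower} gives a separator $q$ over $\supp\chi$. The required map is
\[
z\mapsto\big(\Delta(z),\,\chi(z)q_z/|q_z|\big).
\]
Its second entry is read as $0$ where $\chi=0$, and its first entry is irrelevant where $\chi=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:poly} gives $\Lambda_1,\dots,\Lambda_N$ and $\Lambda_{N+1}\ge\lambda_*$. For $n=2$ we have $N=5$ and $\lambda_*=3$, and the same proposition gives $\Lambda_8=3<\Lambda_9$.

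Let $n\ge3$. The join contains $\{\pm\Delta\}*S^{N-1}=S^N$, so $m_n\ge1$. Proposition~\ref{prop:fill} and Lemma~\ref{lem:sphere} give $\Lambda_{N+m_n}\le\lambda_*$. As $1/n<1/2$, the set $Z_{\lambda_*}$ carries a spherical family of level $1/n$. Proposition~\ref{prop:max} gives $\gamma(Z_{\lambda_*})\le N+m_n$, and \eqref{eq:count} yields $\Lambda_{N+m_n+1}>\lambda_*$.
\end{proof}

\section{Role of Regular Simplices}\label{sec:simplices}

We now estimate the multiplicity of $\lambda_*$ from the topology of $X_n$.

\begin{proposition}[Multiplicity of the fourth value]\label{prop:mult}
For $n\ge3$,
\[
2\lfloor\log_2n\rfloor\le m_n\le\binom n2+1.
\]
Moreover, $m_3=m_4=4$.
\end{proposition}
\begin{proof}
An odd map $f:X_n\to\R^j\setminus\{0\}$ gives the odd map $(\Delta,q)\mapsto((1-|q|)f(\Delta),q)$ on the join, which has no zeros. So $m_n\le\gamma(X_n)$. The genus of a free $\Z_2$-complex is at most its dimension plus one \cite[Section 5.3]{Mat}. This proves the upper bound.

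Conversely, an odd map $S^{j-1}\to X_n$ induces an odd map $S^{j+N-1}\to X_n*S^{N-1}$, and then $m_n\ge j$. Let $k=\lfloor\log_2n\rfloor$ and fix $\Delta\in X_n$. Since $n-2^k<n/2$, we can exchange $n-2^k$ disjoint pairs of vertices of $\Delta$. In suitable orthogonal coordinates this symmetry is $I\oplus(-I)$ on $\R^{2^k}\oplus\R^{n-2^k}$. Hence
\[
O(2^k)\to X_n,\qquad G\mapsto(G\oplus I)\Delta,
\]
is odd. By the Hurwitz--Radon theorem \cite{Sha}, there is a linear map from $\R^{2k}$ to the $2^k\times2^k$ matrices which sends unit vectors to orthogonal matrices. This proves $m_n\ge2k$.

For $n=3$ we have $X_3=SO(3)/A_4$. This is the quotient of $S^3$ by the binary tetrahedral group, whose abelianization is $\Z_3$. By Poincar\'e duality, $X_3$ has the mod $2$ homology of $S^3$. Therefore $X_3*S^8$ has the mod $2$ homology of $S^{12}$. A space which admits an odd map to $S^j$ has non-zero reduced mod $2$ homology in some degree at most $j$ \cite{Wal}. So $\gamma(X_3*S^8)\ge13$, and $m_3=4$ by the upper bound.

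For $n=4$, identify $\R^4$ with the quaternions. Left multiplications by unit quaternions form a normal subgroup $S^3$ of $SO(4)$ which contains $-I$. Its intersection with the rotation group $A_5$ of a simplex is normal in $A_5$. The intersection is not all of $A_5$, since a non-trivial left multiplication fixes no vertex. As $A_5$ is simple, $S^3$ acts freely on $X_4$. Thus $X_4$ is a principal $S^3$-bundle over a three-dimensional manifold. The fibre is $2$-connected, so the bundle has a section and is trivial. This gives an odd map $X_4\to S^3$, and $m_4=4$ by the lower bound.
\end{proof}

\begin{example}[Twelve sets on the sphere]
The equality $N+m_3=13$ has an elementary consequence. Whenever twelve sets cover $S^2$, one of them has angular diameter at least $\arccos(1/3)$.

Otherwise we could enlarge them to open sets $U_1,\dots,U_{12}$, still of smaller diameter, and take continuous functions $\psi_i\ge0$ which are positive exactly on $U_i$. For the family of Proposition~\ref{prop:fill}, no $U_i$ meets both $A^+(z)$ and $A^-(z)$. So no measure in $\calM_A(z)$ annihilates all the $\psi_i$, and Lemma~\ref{lem:lower} would give $13\le12$.

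The bound is attained by the radial projections of the faces of a regular dodecahedron, whose face diagonals are edges of inscribed cubes. See \cite{Hep} for this type of decomposition problem.
\end{example}

\section{Relation to the \texorpdfstring{$p$}{p}-Laplacian}\label{sec:p}

Let $\lambda_k(p)$ be the infimum of $\max_{u\in Z}\|\nabla u\|_{\Leb^p}$ over compact symmetric sets $Z\subset\W^{1,p}_0(B)$ of genus at least $k$ on which $\|u\|_{\Leb^p}=1$. These are the usual variational values of $\lambda$ in \eqref{eq:p}.

We use a standard consequence of H\"older's and Morrey's inequalities. If $p\to\infty$, $\|u_p\|_{\Leb^p}=1$, and $\limsup\|\nabla u_p\|_{\Leb^p}\le\lambda$ for functions $u_p\in\W^{1,p}_0(B)$, then a subsequence converges uniformly to an element of $Z_\lambda$. The next lemma goes back to \cite{CD}; we include the short argument for our definitions.

\begin{lemma}\label{lem:limit}
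For every $k$ we have $\lambda_k(p)\to\Lambda_k$ as $p\to\infty$.
\end{lemma}
\begin{proof}
Apply a small contraction of the variable and a mollification to the set $Z_{\Lambda_k}$. The image is compact in every $\W^{1,p}_0(B)$ and has genus at least $k$. On it, $R^\infty$ exceeds $\Lambda_k$ by as little as we like. Since $\|u\|_{\Leb^p}\to\|u\|_\infty$ uniformly on compact subsets of $\Cont_0(B)$, we get $\limsup\lambda_k(p)\le\Lambda_k$.

Let $\lambda=\liminf\lambda_k(p)$. By the compactness statement above, almost optimal sets for $\lambda_k(p)$ lie, along a subsequence, in any given uniform neighbourhood of $Z_\lambda$. Odd maps without zeros extend from $Z_\lambda$ to a neighbourhood. Hence $\gamma(Z_\lambda)\ge k$ and $\Lambda_k\le\lambda$.
\end{proof}

The $p$-Laplacian can have eigenvalues outside its Ljusternik--Schnirelman sequence \cite{Bob}. The following theorem applies to all eigenvalues of the ball.

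\begin{theorem}[Limits of arbitrary eigenpairs]\label{thm:p}
Let $(\lambda_p,u_p)$ solve \eqref{eq:p} with $\|u_p\|_{\Leb^p}=1$ and $\lambda_p>0$, for a sequence $p\to\infty$, and let $\lambda_p\to\lambda$.
\begin{enumerate}
\item If $\lambda<\lambda_*$, then $\lambda\in\{1,2,1+\sqrt2\}$.
\item If $n\ge3$ and $\lambda=\lambda_*$, then every weak$^*$ limit point of $|u_p|^{p-2}u_p\dd x$ has the form
\[
\frac1{2(n+1)}\sum_{v\in\Delta}\big(\delta_{\rho v}-\delta_{-\rho v}\big),\qquad\Delta\in X_n,\quad\rho=1-\frac1{\lambda_*}.
\]
\end{enumerate}
\end{theorem}

The proof first passes to an optimal transport problem, as Champion, De Pascale, and Jimenez \cite{CDJ} did for ground states. It then passes to the limit in the identity for domain variations. Limits of such conservation laws also appear in the work of Daskalopoulos and Uhlenbeck on best Lipschitz maps \cite{DU}.

\begin{proof}
In both cases $1\le\lambda<3$, and we may assume $\lambda>1$. Put $r=1/\lambda$ and $\rho=1-r$, so that $0<\rho<2r$. We pass to subsequences without further mention. In particular $u_p\to u\in Z_\lambda$ uniformly.

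\emph{Step 1: Limit measures.} Let $p'=p/(p-1)$ and
\[
\mu_p=|u_p|^{p-2}u_p,\qquad\sigma_p=\lambda_p^{1-p}|\nabla u_p|^{p-2}\nabla u_p.
\]
Both have $\Leb^{p'}$-norm one, and $-\dive\sigma_p=\lambda_p\mu_p$. We have $u_p\in\Cont^1(\overline B)$ by \cite{Lie}. The Pucci--Serrin identity holds for such solutions \cite{DMS}. For $h\in\Cont^1(\overline B,\R^n)$ it reads
\begin{equation}\label{eq:PS}
\frac1{p'}\int_\Sph|\sigma_p|^{p'}h\cdot x\dd\calH^{n-1}=\int_B|\sigma_p|^{p'-2}\sigma_p\cdot Dh\,\sigma_p\dd x-\frac1p\int_B\big(|\sigma_p|^{p'}-|u_p|^p\big)\dive h\dd x.
\end{equation}
The choice $h(x)=x$ shows that the boundary fluxes $\sigma_p\cdot x$ are bounded in $\Leb^1(\Sph)$. Let $\mu$, $\sigma$, and $\beta$ be weak$^*$ limits on $\overline B$ of $\mu_p$, $\sigma_p$, and these fluxes. By H\"older's inequality, $\mu$ and $\sigma$ have total variation at most one. Since $\int u\dd\mu=\lim\int|u_p|^p\dd x=1$, the measure $\mu$ has total variation one and $\mu^\pm$ are concentrated on $\{u=\pm1\}$. With $f=\lambda\mu+\beta$ we have
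\[
\int\nabla\varphi\cdot\mathrm d\sigma=\int\varphi\dd f\qquad\text{for all }\varphi\in\Cont^1(\overline B).
\]

\emph{Step 2: Transport segments.} Let $W^1$ be the $1$-Wasserstein distance. Kantorovich duality gives
\[
1=\int\frac u\lambda\dd f\le W^1(f^+,f^-)\le|\sigma|(\overline B)\le1.
\]
So $u/\lambda$ is a Kantorovich potential, and $\sigma$ has least total variation among vector measures on $\overline B$ with its divergence. On a compact convex set, every such minimizer is induced by an optimal plan \cite[Section 4.2]{San}. That is, there is an optimal plan $\pi$ between $f^+$ and $f^-$ with
\begin{equation}\label{eq:segments}
\int\psi\cdot\mathrm d\sigma=\int\!\!\int_0^1\psi(y+t(x-y))\cdot(x-y)\dd t\dd\pi(x,y)
\end{equation}
for all bounded Borel fields $\psi$. Let $\xi$ be a Borel unit field with $\sigma=\xi|\sigma|$. Taking $\psi=\xi$ and using $\int|x-y|\dd\pi=1$, we find that $\xi=(x-y)/|x-y|$ almost everywhere on $\pi$-almost every segment.

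For $\pi$-almost every pair we have $x\ne y$ and $u(x)-u(y)=\lambda|x-y|$. In particular, $x$ and $y$ are not both on $\Sph$. Since $\{|u|=1\}\subset\{|x|\le\rho\}$, we can write $\pi=\pi_0+\pi_++\pi_-$, where the three parts are concentrated on the following pairs:
\[
\begin{array}{lll}
\pi_0:&u(x)=1,\ u(y)=-1,&|x-y|=2r,\\
\pi_+:&u(x)=1,\ |x|=\rho,&y=x/\rho,\\
\pi_-:&u(y)=-1,\ |y|=\rho,&x=y/\rho.
\end{array}
\]

\emph{Step 3: Balance of forces.} By H\"older's inequality and lower semicontinuity, $\|\sigma_p\|_{\Leb^1}\to1=|\sigma|(\overline B)$. The function $|\sigma_p|^{p'}-|\sigma_p|$ is at least $-1/p$, and its integral tends to zero. So it tends to zero in $\Leb^1$. Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP} lets us pass to the limit in \eqref{eq:PS}. For $h$ with compact support in $B$ we get $\int\xi\cdot Dh\,\xi\dd|\sigma|=0$. By \eqref{eq:segments} with $\psi=(\xi\cdot Dh\,\xi)\xi$, this means
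\begin{equation}\label{eq:balance}
\int\frac{x-y}{|x-y|}\cdot\big(h(x)-h(y)\big)\dd\pi(x,y)=0.
\end{equation}
Equation \eqref{eq:balance} says that a finite vector measure vanishes in $B$. It therefore holds for all bounded Borel fields $h$ which vanish on $\Sph$.

Take $h(x)=\chi(x)x$, where $\chi$ is bounded and vanishes outside $\{u=1\}$. Then
\begin{equation}\label{eq:radial}
\int\chi(x)\,\frac{|x|^2-|y|^2+4r^2}{4r}\dd\pi_0=\rho\int\chi(x)\dd\pi_+.
\end{equation}
The fraction is positive because $|y|\le\rho<2r$. Choosing for $\chi$ the indicator of $\{u=1,\ |x|<\rho\}$ shows that $|x|=\rho$ holds $\pi_0$-almost everywhere. Likewise $|y|=\rho$. The fraction in \eqref{eq:radial} thus equals $r$, so the first marginal of $\pi_+$ is $r/\rho$ times that of $\pi_0$. The same holds for the second marginals of $\pi_-$ and $\pi_0$. Consequently $\lambda\mu^+$ and $\lambda\mu^-$ are $(1+r/\rho)$ times the two marginals of $\pi_0$. In particular $\pi_0\ne0$.

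\emph{Step 4: Moments.} Dilate $\pi_0$ by the factor $1/\rho$ and normalize it to a probability measure $\bar\pi$ on $\Sph\times\Sph$. It is concentrated on $\{x\cdot y=c\}$, where $c\in[-1,1/2)$ is given by $\ell(c)=\lambda$. Tangential fields $h$ do not see $\pi_\pm$ in \eqref{eq:balance}. Hence
\[
\int(y-cx)\cdot k(x)\dd\bar\pi=0,\qquad\int(x-cy)\cdot k(y)\dd\bar\pi=0
\]
for all bounded Borel fields $k$ on $\Sph$. Let $(b_\pm,S_\pm)$ be the first and second moments of the two marginals. Constant and linear fields $k$ give
\[
b_-=cb_+,\qquad b_+=cb_-,\qquad cS_+=\int xy^T\dd\bar\pi=cS_-.
\]
The cases $c=-1$ and $c=0$ correspond to $\lambda=2$ and $\lambda=1+\sqrt2$. In all other cases $b_\pm=0$ and $S_+=S_-$. Lemma~\ref{lem:moments}(2) then gives $c\ge1/n$, which proves (1). Its equality case proves (2).
\end{proof}

\begin{corollary}[Loss of axial symmetry]
Let $n\ge3$ and $N<k\le N+m_n$. For all sufficiently large $p$, every solution of \eqref{eq:p} with $\lambda=\lambda_k(p)$ is invariant under only finitely many elements of $O(n)$.
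\end{corollary}
\begin{proof}
An infinite closed subgroup of $O(n)$ contains a one-parameter subgroup. So if the claim fails, there are $p\to\infty$, normalized solutions $u_p$, and skew-symmetric matrices $W_p\to W$ of norm one with $u_p\circ e^{tW_p}=u_p$ for all $t$. By Lemma~\ref{lem:limit} and Theorems~\ref{thm:main} and~\ref{thm:p}, the group $e^{tW}$ preserves some $\Delta\in X_n$. Being connected, it fixes every vertex. Hence $W=0$, a contradiction.
\end{proof}

\begin{example}[The three-dimensional ball]
For $p=2$, every eigenspace of the ball contains an axially symmetric function, and in dimension three the tenth eigenfunction is radial. As $p\to\infty$, the dual measures of the tenth to thirteenth variational eigenfunctions instead concentrate, along subsequences, on the eight vertices of a cube with alternating signs.
\end{example}

\section{Summary and Outlook}\label{sec:outlook}

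We have determined the first four distinct min-max values of the $\Leb^\infty$ Rayleigh quotient on the ball in every dimension $n\ge2$. The duality map turns lower bounds into a moment problem for signed measures. The extremal measures of this problem in degree two sit on a regular simplex and its antipode. For $n\geq3$ they govern the multiplicity of the fourth value and the limits of the corresponding $p$-Laplacian dual measures.

Two questions remain open. The first is the value of $m_n$ for $n\ge5$. Theorem~\ref{thm:main} reduces it to a problem in topology, but the bounds of Proposition~\ref{prop:mult} leave even its order of growth undecided.

The second concerns the values between $\lambda_*$ and $3$. In dimension three, our results give
\[
\Lambda_{13}=1+\sqrt3<\Lambda_{14}\le\Lambda_{15}\le\Lambda_{16}\le\Lambda_{17}=3<\Lambda_{18}.
\]
We have not determined the three values in the middle. By Lemma~\ref{lem:limit} and the proof of Theorem~\ref{thm:p}, each of them that lies below $3$ belongs to a transport plan satisfying \eqref{eq:balance}. Classifying these plans would be a natural next step.

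\end{document}
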